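# Certifying Irreversible Frontier Pruning: A Short Proof of the Step-wise PAC Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A search guided by a language model discards branches using scores that may be biased. The main theorem of Qian, Chen, Sun and Wang (2026) says when such a deletion is safe and how many repeated scores certify it. Its proof inverts a confidence radius using monotonicity, the Lambert $W$ function and an asymptotic expansion. We replace these steps by one application of $\ln y<y$. The resulting proof is self-contained, keeps the same model, rule and certificate, and gives an explicit sample size for all parameter values. That sample size is optimal for the rule up to a universal constant, so it implies the originally stated rate wherever that rate is true. The qualification is needed: the stated rate holds as a leading-order scaling, but misses a logarithm when the effective gap approaches a fixed positive tolerance.

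## 1 Introduction

LLM-guided tree search scores a set of candidate continuations, called a *frontier*, and keeps only some of them. Scoring a candidate many times averages away noise but leaves systematic error in place. A safe deletion rule has to allow for both.

Qian et al. (2026, Theorem 1) analyze a rule that compares confidence intervals widened by a bias bound $L$. For a candidate with value gap $\Delta_m$, they give a sufficient condition for safe deletion in terms of $\Delta_{\mathrm{eff},m}=\Delta_m-4L$. With $K$ candidates, noise level $\sigma$, failure probability $\delta$ and tolerance $\varepsilon<\Delta_{\mathrm{eff},m}$, they state the leading scaling of the number of evaluations as

$$
O\!\left(\frac{\sigma^2\left[\log(K/\delta)+\log(\Delta_{\mathrm{eff},m}^{-2})\right]}{(\Delta_{\mathrm{eff},m}-\varepsilon)^2}\right). \tag{1}
$$

Most of their proof goes into deriving (1), because the sample count $n$ occurs twice in a radius proportional to $\sqrt{\ln(Cn^2)/n}$. They pass to the smaller of two counts, use monotonicity of the radius beyond an initial range, solve the boundary equation with $W_{-1}$, and expand the solution.

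The boundary never has to be located. For any $a,n>0$ with $n\ge a\ln(Ca^2)$,

$$
\ln(Cn^2)=\ln(Ca^2)+2\ln(n/a)<3n/a .
$$

Choosing $a$ to match the desired radius finishes the argument. This paper contributes the following.

- **Proof:** We prove the theorem from the model assumption, including the concentration lemma on which it rests. The sample-size step needs no special function, derivative, case distinction or monotonicity of the radius.
- **Strength:** The bound is explicit and allows unequal, adaptively chosen sample counts. It yields the leading scaling (1).
- **Range of validity:** A matching converse shows that no valid bound for this rule is smaller by more than a constant factor. It also shows that (1) cannot be read uniformly in all parameters.

## 2 Related Work

**Elimination under bias.** Removing an arm once its confidence interval lies below another's is the successive elimination method of Even-Dar et al. (2006); see Slivkins (2019) for a textbook account. Altschuler et al. (2019) adapt it to estimates with unavoidable bias and express their bounds through effective gaps. Chen and Chen (2026) widen intervals by a known bias bound in minimax trees. The model, radius and certificate used here are those of Qian et al. (2026). Our concentration and safety arguments are the standard ones, which they also use: an exponential martingale bound (Azuma, 1967), a union bound and the triangle inequality.

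**Inverting a confidence radius.** We know of no other written proof of the theorem, but general-purpose lemmas could replace its Lambert $W$ step. Garivier and Kaufmann (2016, Lemma 18) give an explicit solution of $c_1x\ge\log(c_2x^\alpha)$. The closest textbook route is Lemma A.1 of Shalev-Shwartz and Ben-David (2014): for $\alpha,x>0$, the inequality $x\ge2\alpha\ln\alpha$ implies $x\ge\alpha\ln x$. Its proof splits into cases at $\alpha=\sqrt e$, differentiates $x-\alpha\ln x$, and checks the threshold with a further inequality. The line displayed above needs none of these steps.

Bounding a logarithm by a linear function is an old device, used for such inversions by Antos et al. (2010), among others. We claim no novelty for it. The contribution is the resulting short proof of this theorem, together with the range in which its rate holds.

## 3 Preliminaries

**Frontier and values.** Fix a frontier $\mathcal A_t$ with $K\ge2$ candidates, and parameters $\delta\in(0,1)$, $\sigma>0$ and $L,\varepsilon\ge0$. Write $\mu_m$ for the true value of candidate $m$, let $m^*$ maximize it, and put $\Delta_m=\mu_{m^*}-\mu_m$. For the candidate under consideration, abbreviate

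$$
g=\Delta_{\mathrm{eff},m}-\varepsilon=\Delta_m-4L-\varepsilon .
$$

**Scores and histories.** The scores of $m$ are $Y_{m,1},Y_{m,2},\dots$, and $b_m(n)$ is the average of the first $n$. Its current sample count is $n_m\ge1$. Let $\mathcal F_{m,r-1}$ be the history just before its $r$-th score. If $m$ is scored only finitely often, we continue its sequence with the constant $\mu_m$, which preserves the assumption below.

**Running example.** One of the Gaussian tests of Qian et al. has $K=20$, $\Delta_m=1$, $\sigma=0.2$, $\delta=0.05$, $\varepsilon=0$ and $L=0.15$. The margin left to absorb noise is $g=0.4$.

## 4 Methodology

We first state the elimination theorem and then compare its sample size with (1).

### 4.1 Elimination with an explicit sample size

**Assumption 1 (Bounded evaluator bias).** For all $m$, $r$ and $\lambda\in\mathbb R$, with $\xi_{m,r}=Y_{m,r}-\mathbb E[Y_{m,r}\mid\mathcal F_{m,r-1}]$,

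$$
\bigl|\mathbb E[Y_{m,r}\mid\mathcal F_{m,r-1}]-\mu_m\bigr|\le L,
\qquad
\mathbb E[e^{\lambda\xi_{m,r}}\mid\mathcal F_{m,r-1}]\le e^{\lambda^2\sigma^2/2}.
$$

The statistical radius, called $u_{\mathrm{stat}}$ by Qian et al., is

$$
u(n)=\sqrt{\frac{2\sigma^2\ln(Cn^2)}{n}},\qquad C=\frac{\pi^2K}{3\delta}.
$$

Their interval rule, rearranged, removes $m$ when some active candidate $j$ satisfies

$$
b_j(n_j)-b_m(n_m)>w+\varepsilon,\qquad w=u(n_j)+u(n_m)+2L. \tag{2}
$$

**Lemma 1 (Time-uniform concentration).** Under Assumption 1, the event

$$
\mathcal E=\bigl\{\,|b_m(n)-\mu_m|\le u(n)+L\ \text{ for all } m\in\mathcal A_t,\ n\ge1\,\bigr\}
$$

has probability at least $1-\delta$.

*Proof: Appendix A.1.*

**Theorem 1 (Step-wise PAC upper bound).** On $\mathcal E$, the following hold for all sample counts.

1. Rule (2) never removes a candidate whose gap is at most $\varepsilon$. In particular, $m^*$ stays active.
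2. Rule (2) removes $m$ whenever
$$
2u(n_m)+2u(n_{m^*})<\Delta_m-4L-\varepsilon. \tag{3}
$$
3. If $g>0$, then (3) holds whenever $n_m$ and $n_{m^*}$ are both at least
$$
N_m=\max\bigl\{1,\lceil a\ln(Ca^2)\rceil\bigr\},\qquad a=\frac{96\sigma^2}{g^2}. \tag{4}
$$

*Proof: Appendix A.2.*

In the running example, $a=24$ and $N_m=325$. In general, writing $[x]_+=\max\{x,0\}$ and using $\ln(K/\delta)\ge\ln2$, formula (4) gives

$$
N_m=O\!\left(1+\frac{\sigma^2}{g^2}\left(\ln\frac K\delta+\Bigl[\ln\frac{\sigma^2}{g^2}\Bigr]_+\right)\right) \tag{5}
$$

with a universal constant and no restriction beyond $g>0$.

### 4.2 The stated rate and its range of validity

Put $\Lambda=\ln(K/\delta)+\ln(\Delta_{\mathrm{eff},m}^{-2})$, so that (1) reads $O(\sigma^2\Lambda/g^2)$.

**Corollary 1 (Leading scaling).** Let $g>0$ and $\rho=\sigma\Delta_{\mathrm{eff},m}/g$. Then

$$
N_m\le1+\frac{96\sigma^2}{g^2}\bigl[2\Lambda+4\ln\rho+11\bigr]_+ . \tag{6}
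$$

Hence $N_m$ satisfies (1), with a universal leading constant, in each of these limits:

- $K/\delta\to\infty$, for arbitrary fixed $\sigma,L,\varepsilon,\Delta_m$;
- $\Delta_{\mathrm{eff},m}\to0$, for fixed $K,\delta,\sigma$ and $\varepsilon\le c\,\Delta_{\mathrm{eff},m}$ with a fixed $c<1$. This includes $\varepsilon=0$.

*Proof: Appendix A.3.*

This completes the theorem of Qian et al. Their statement does not specify a limit for (1), so we also show that (4) covers every other valid reading. The next result is not used in any of the proofs above.

**Proposition 2 (Matching converse).** Fix any parameters with $g>0$. Certificate (3) holds only if

$$
\min\{n_m,n_{m^*}\}\ge N_m/288. \tag{7}
$$

Moreover, there is an instance with these parameters that satisfies Assumption 1, on which $\mathcal E$ always holds and rule (2) removes $m$ only if (7) holds.

*Proof: Appendix A.4.*

Suppose a number $B$, depending on the parameters, bounds the evaluations needed for the certificate or for the actual deletion. Proposition 2 gives $N_m\le288B$. **Theorem 1 therefore implies (1) on every family of parameters on which (1) is true.**

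**Where the stated rate fails.** Take $K=2$, $\delta=0.05$, $\sigma=1$, $L=0$, $\varepsilon=1/2$ and $\Delta_m=1/2+g$, and let $g\downarrow0$. Then $\Lambda\le\ln160$, so (1) would give $O(g^{-2})$. By (7), however, each of the two candidates needs at least

$$
\frac{a\ln(a^2)}{288}\ge\frac{4}{3}\,g^{-2}\ln(1/g)
$$

evaluations. A uniform statement needs $\sigma^2/g^2$ inside the logarithm, as in (5). The boundary inequality in the original proof has this dependence, and the discrepancy enters only in its last display.

**Limitations and scope.** Proposition 2 concerns rule (2) with the radius $u$. Radii based on the law of the iterated logarithm have a better dependence on small gaps (Jamieson et al., 2014). Our constants are chosen for brevity: using $2\ln y<y$ in the same proof replaces $96$ by $64$ in (4). The conformal calibration and the information-theoretic lower bounds of Qian et al. are separate results and are not treated here.

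## 5 Conclusion

On the concentration event, the step-wise PAC bound follows from the triangle inequality and $\ln y<y$. The first gives safety and the certificate. The second gives an explicit sample size, which is optimal for the rule up to a constant and recovers the stated rate wherever that rate holds.

## AI Use Statement

An AI system wrote this paper, including its proofs. The proofs have not been checked by a proof assistant.

## Appendix A. Proofs for Biased Elimination

### A.1 Lemma 1: statement and proof

**Statement.** Under Assumption 1, $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Let $S_{m,n}=\sum_{r\le n}\xi_{m,r}$. Conditioning on one score at a time gives $\mathbb E e^{\lambda S_{m,n}}\le e^{n\lambda^2\sigma^2/2}$. Markov's inequality with $\lambda=\pm u(n)/\sigma^2$ then gives

$$
\Pr\bigl(|S_{m,n}|>nu(n)\bigr)\le2e^{-nu(n)^2/(2\sigma^2)}=\frac{2}{Cn^2}.
$$

Over all $m$ and $n$, these bounds sum to $\pi^2K/(3C)=\delta$. If none of these events occurs, then $\mathcal E$ holds, because the bias bound gives $|b_m(n)-\mu_m-S_{m,n}/n|\le L$. ∎

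### A.2 Theorem 1: statement and proof

**Statement.** On $\mathcal E$, rule (2) removes only candidates with gap above $\varepsilon$, and it removes $m$ whenever (3) holds. If $g>0$, then (3) holds for all $n_m,n_{m^*}\ge N_m$.

*Proof.* On $\mathcal E$, the observed difference $b_j(n_j)-b_m(n_m)$ is within $w$ of $\mu_j-\mu_m$. Therefore

$$
\mu_j-\mu_m>2w+\varepsilon
\quad\Longrightarrow\quad\text{(2) holds}
\quad\Longrightarrow\quad
\mu_j-\mu_m>\varepsilon .
$$

The second implication gives part 1. The first, with $j=m^*$, is part 2.

For part 3, let $n\ge N_m$, so that $\ln(Ca^2)\le n/a$. Since $\ln y<y$ for all $y>0$,

$$
u(n)^2=\frac{2\sigma^2}{n}\Bigl(\ln(Ca^2)+2\ln\frac na\Bigr)<\frac{2\sigma^2}{n}\cdot\frac{3n}{a}=\frac{g^2}{16}.
$$

Thus $u(n_m)$ and $u(n_{m^*})$ are both below $g/4$, which gives (3). ∎

### A.3 Corollary 1: statement and proof

**Statement.** Bound (6) holds, and it gives (1) in the two listed limits.

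*Proof.* Substituting $a=96\rho^2\Delta_{\mathrm{eff},m}^{-2}$ gives

$$
\ln(Ca^2)=\ln(K/\delta)+2\ln(\Delta_{\mathrm{eff},m}^{-2})+4\ln\rho+\ln(3072\pi^2)\le2\Lambda+4\ln\rho+11,
$$

which proves (6). In both limits $\Lambda\to\infty$, while $\rho$ is bounded above and $\sigma^2/g^2$ is bounded away from zero. Hence $N_m\le(192+o(1))\,\sigma^2\Lambda/g^2$. ∎

### A.4 Proposition 2: statement and proof

**Statement.** Certificate (3) requires (7). On a suitable admissible instance, so does the deletion of $m$.

*Proof.* We first show that $u(n)<g$ implies $N_m\le288n$. Put $z=Cn^2$, so that $z>2\pi^2/3>6$. The inequality $u(n)<g$ says that $a\ln z<48n$. In particular $a<48n$, so $Ca^2<48^2z<z^6$. It follows that

$$
a\ln(Ca^2)<6a\ln z<288n .
$$

Since $288n$ is a positive integer, $N_m\le288n$. Certificate (3) forces both radii below $g$, so it implies (7).

For the instance, give every $j\ne m^*$ the value $\mu_{m^*}-\Delta_m$ and the constant score $\mu_j+L$. Give $m^*$ the constant score $\mu_{m^*}-L$. All residuals vanish, so Assumption 1 and $\mathcal E$ hold. The suboptimal candidates have equal scores, so only $j=m^*$ can remove $m$. For this $j$ the observed difference is $\Delta_m-2L$, and (2) becomes

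$$
u(n_m)+u(n_{m^*})<g .
$$

Again both radii must be below $g$, and (7) follows. ∎
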